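# From Asymptotic Freeness to Complex Eigenvalues: Single Ring Theorems without Haar Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic freeness determines the limiting spectra of Hermitian matrices, but in general not those of non-Hermitian matrices. We give conditions under which it does so for $\Lambda+J$ and $J\Lambda$. Here $\Lambda$ is diagonal with bounded i.i.d. entries whose law obeys a logarithmic regularity condition, which excludes atoms. The matrix $J$ has bounded norm, is independent of $\Lambda$, and may be deterministic. Suppose that $J$ is asymptotically free of $\Lambda$ together with a random sign matrix, and that $J$ is either symmetric or macroscopically irreducible. We prove that the eigenvalue distributions then converge to the Brown measures predicted by free probability. For a complex Hadamard matrix $J$ and a rotation invariant law bounded away from zero, we prove the single ring law for $J\Lambda$ in the bulk down to the optimal scale $N^{-1/2+\varepsilon}$. The proofs use no estimate of the smallest singular value.

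## I. Introduction

We study the complex eigenvalues of the $N\times N$ matrices
$$\Lambda+J\qquad\text{and}\qquad J\Lambda, \tag{1}$$
where $\Lambda$ is a random diagonal matrix. Both types occur in the analysis of expectation propagation (EP) by Çakmak and Opper [1]. The EP covariance is the inverse of a sum as in (1), and [1] expands it in powers of a non-normal product as in (1).

The point of [1] is that Haar invariance of $J$ can be replaced by an algebraic hypothesis. Let $Z$ be a diagonal matrix of random signs. In the Hermitian case, [1] derives the diagonal of $(\Lambda+J)^{-1}$ from the asymptotic freeness of $J$ and $\{\Lambda,Z\}$. This admits matrices built from Fourier or Hadamard transforms. The resulting "local law" holds only in an $L^2$ sense.

We ask whether the same hypothesis determines the eigenvalues in the non-Hermitian case. The difficulty is that eigenvalues are governed by logarithms of determinants. One exponentially small singular value can change these at leading order, and freeness cannot detect it.

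We show that the $L^2$ local law nevertheless suffices if $J$ is symmetric or irreducible and the entries of $\Lambda$ have a diffuse law (Theorem 1). The main tool is an inequality valid for every $J$: small singular values are harmless once the matrix has been balanced by the best diagonal similarity. The local law says that the matrix is almost balanced already. For Hadamard matrices and rotation invariant laws, we combine the inequality with a martingale argument and reach the optimal scale in the bulk (Theorem 2).

### A. Related Works

The single ring theorem of Guionnet, Krishnapur and Zeitouni [2] describes the eigenvalues of $U\Sigma V$ for Haar matrices $U,V$. Rudelson and Vershynin [3] removed its assumption on the smallest singular value. Bao, Erdős and Schnelli [4] proved a bulk version on the optimal scale. Ho and Zhong [5] treated $U\Sigma V+B$ under additional assumptions, which they removed for Hermitian or unitary $B$. These proofs use the order $N^2$ random parameters of a Haar matrix, whereas (1) may have only $N$.

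Asymptotic freeness for Fourier and Hadamard matrices is due to [6], [7]; see [8], [9] for later results on deterministic matrices. Those works do not determine non-Hermitian eigenvalues, and neither does recent work on Hermitian models with diagonal randomness such as [10]. Śniady [11] showed that a small *full* Gaussian perturbation enforces convergence to the Brown measure. For diagonal perturbations this fails, as triangular matrices show. We know of no earlier single ring theorem, global or local, for deterministic Hadamard matrices.

Several ideas are borrowed. The first half of the proof of Proposition 1 adapts Gurvits's capacity argument [12], which was applied to determinants with partition constraints in [13]. Anti-concentration one variable at a time appears in [14]. Diagonal similarities are the imaginary gauge transformations of [15], and minimizing over them underlies the amoeba formulation of the skin effect [16]. The use of $Z$ to extract a diagonal is from [1]. The centering in Appendix C is a version of the coherent potential approximation [17].

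### B. Outline

Section II fixes the definitions. Section III proves the determinant inequality. Section IV states the main results, and Section V gives applications and a counterexample. Section VI concludes. The remaining proofs are in the appendices.

## II. Asymptotic Freeness and the Brown Measure

We write $(\cdot)^\dagger$ for the adjoint, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $s_1\ge s_2\ge\cdots$ for singular values. Constants $c,C$ do not depend on $N$.

Throughout, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ has i.i.d. entries with a compactly supported law $\mu$ on $\mathbb C$. The diagonal matrix $Z$ has independent uniform $\pm1$ entries and is independent of everything else.

**Definition 1.** The law $\mu$ is *diffuse* if
$$\omega(\eta)\triangleq\sup_{w\in\mathbb C}\mathbb E\log\Big(1+\frac{\eta}{|\lambda_1-w|^2}\Big)\to0\quad\text{as }\eta\downarrow0 .$$

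This holds if every disc of radius $t$ has mass at most $Ct^\alpha$ for some $\alpha>0$. Bounded densities on an interval, a circle or a planar domain are examples.

**Definition 2.** A finite family of matrices with norms at most $C$ is *asymptotically free of* $\{\Lambda,Z\}$ if the following holds. All normalized traces of $*$-polynomials in the family, $\Lambda$ and $Z$ converge in probability to the corresponding moments in a tracial $W^*$-probability space $(\mathcal A,\phi)$. Moreover, the limit of the family is $*$-free of the limit $\{\mathsf d,\mathsf s\}$ of $\{\Lambda,Z\}$.

We denote the limits of $J,A,B$ by $\mathsf j,\mathsf a,\mathsf b$. The *Brown measure* of $\mathsf x\in\mathcal A$ is the probability measure $\nu$ with $\int\log|w-z|\,d\nu(w)=\phi(\log|\mathsf x-z|)$ for all $z$; see [18].

Let $\mathsf u$ be a Haar unitary that is $*$-free of $\mathsf d$. The Brown measure $\rho_\mu$ of $\mathsf{ud}$ is the *single ring law*. By [19] it is rotation invariant and supported on the ring $r_-\le|w|\le r_+$, where $r_\pm\triangleq(\mathbb E|\lambda_1|^{\pm2})^{\pm1/2}$. For $r_-<|z|<r_+$, the mass $p=\rho_\mu(\{|w|>|z|\})$ is the unique root in $(0,1)$ of
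$$\mathbb E\,\frac{|\lambda_1|^2-|z|^2}{\kappa_z(\lambda_1)}=0,\qquad \kappa_z(\lambda)\triangleq p|\lambda|^2+(1-p)|z|^2. \tag{2}$$
Implicit differentiation shows that $\rho_\mu$ has a smooth positive density in the open ring.

## III. The Balanced Determinant

Let $A,B$ be deterministic and let $M=A\Lambda+B$. For $x\in\mathbb R^N$ write $e^x=\operatorname{diag}(e^{x_k})$. For $\eta>0$ define
$$\Psi_\eta(x)\triangleq\log\det\big(\eta^2Ae^xA^\dagger+Me^xM^\dagger\big)-\sum_kx_k,\qquad \Psi^*_\eta\triangleq\inf_x\Psi_\eta(x). \tag{3}$$
For $A=I$, the value $\Psi_\eta(x)$ is the usual regularized log-determinant of the similar matrix $e^{-x/2}Me^{x/2}$.

**Proposition 1.** *Let $\mu$ have no atoms. There are random variables $w_k$, each a function of $(\lambda_j)_{j\ne k}$, such that almost surely*
$$|\det M|^2\le e^{\Psi_\eta^*}\le(1+\eta)^N|\det M|^2\prod_{k=1}^N\Big(1+\frac{\eta}{|\lambda_k-w_k|^2}\Big). \tag{4}$$

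Thus, unless $\det M$ vanishes identically, replacing $\log|\det M|^2$ by $\Psi^*_\eta$ costs at most $N(\eta+\omega(\eta))$ in expectation.

*Proof.* The first inequality follows by dropping the term containing $A$ in (3). We prove the second in two steps.

*Step 1.* A polynomial is *stable* if it is identically zero or has no zero with all variables in the open upper half-plane. Let $a_k,m_k$ be the columns of $A,M$. The polynomial
$$P_N(t,u)\triangleq\det\sum_k\big(t_ka_ka_k^\dagger+u_km_km_k^\dagger\big)$$
is multi-affine with nonnegative coefficients, by the Cauchy–Binet formula. It is stable, and stability is preserved by derivatives in nonnegative directions and by substituting real values [20]. Hence the polynomials
$$P_{k-1}\triangleq(\partial_{u_k}+\eta\,\partial_{t_k})P_k\big|_{t_k=u_k=0}$$
have the same properties.

Fix positive values of the other variables and write $P_k=\alpha+\beta t_k+\gamma u_k+\delta t_ku_k$. Then $\alpha\delta\le\beta\gamma$. Otherwise the zero $u_k=-(\alpha+\beta t_k)/(\gamma+\delta t_k)$ would lie in the upper half-plane together with $t_k$. Setting $t_k=\eta^2e^{x_k}$ and $u_k=e^{x_k}$, we obtain
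$$\inf_{x_k}e^{-x_k}P_k=\gamma+\eta^2\beta+2\eta\sqrt{\alpha\delta}\le(\sqrt\gamma+\eta\sqrt\beta)^2\le(1+\eta)(\gamma+\eta\beta)=(1+\eta)P_{k-1}.$$
Iterating gives $e^{\Psi^*_\eta}\le(1+\eta)^NP_0$.

*Step 2.* Let $M^S$ be $M$ with $m_k$ replaced by $a_k$ for $k\in S$. Put
$$R_k\triangleq\sum_{S\subset\{1,\dots,k\}}\eta^{|S|}|\det M^S|^2 .$$
Then $R_0=|\det M|^2$, and $R_N=P_0$ by Cauchy–Binet. By linearity in column $k$, there are vectors $f,g$ not depending on $\lambda_k$ with
$$R_{k-1}=\|\lambda_kf+g\|^2,\qquad R_k=R_{k-1}+\eta\|f\|^2 .$$
Take $w_k=-f^\dagger g/\|f\|^2$, or $w_k=0$ if $f=0$. Then $R_{k-1}\ge|\lambda_k-w_k|^2\|f\|^2$, so $R_k\le(1+\eta|\lambda_k-w_k|^{-2})R_{k-1}$. ∎

## IV. The Main Results

We call $J$ *irreducible* if for every $\delta>0$ there is $c>0$ such that, with probability tending to one,
$$\sum_{i\notin S,\ j\in S}|J_{ij}|^2\ge cN\qquad\text{for all }S\text{ with }\delta N\le|S|\le(1-\delta)N. \tag{5}$$

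**Theorem 1.** *Let $\mu$ be diffuse. Let $J$ be independent of $\Lambda$, have bounded norm, and be asymptotically free of $\{\Lambda,Z\}$. Suppose that $J$ is symmetric ($J=J^{\mathsf T}$) or irreducible. Then the empirical eigenvalue distributions of $\Lambda+J$ and $J\Lambda$ converge weakly in probability to the Brown measures of $\mathsf d+\mathsf j$ and $\mathsf{jd}$, respectively.*

*Proof.* See Appendices A and B.

The theorem requires no rate of convergence, no invertibility of $J$, and no regularity of its limit.

A *complex Hadamard matrix* is a unitary $U$ with $|U_{ij}|=N^{-1/2}$ for all $i,j$. Fourier and Walsh–Hadamard matrices are examples.

**Theorem 2.** *Let $\mu$ be rotation invariant, supported in a compact subset of $\mathbb C\setminus\{0\}$, and not supported on one circle. Let $\mathcal D$ be a compact subset of $\{r_-<|z|<r_+\}$. Fix $f\in C_c^2(\mathbb C)$ and $\varepsilon,D>0$. For all large $N$ and every $N\times N$ complex Hadamard matrix $U$ the following hold.*

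1. *For each $z\in\mathcal D$, with probability at least $1-N^{-D}$,*
$$\Big|\log|\det(U\Lambda-z)|^2-\sum_{k=1}^N\log\kappa_z(\lambda_k)\Big|\le N^\varepsilon. \tag{6}$$
2. *Let $N^{-1/2}\le r\le1$, and let $f_r(w)=f((w-z_0)/r)$ be supported in $\mathcal D$. With probability at least $1-N^{-D}$, the eigenvalues $\zeta_j$ of $U\Lambda$ satisfy*
$$\Big|\sum_{j=1}^Nf_r(\zeta_j)-N\int f_r\,d\rho_\mu\Big|\le N^\varepsilon\big(1+\sqrt N\,r^2\big). \tag{7}$$

*Proof.* See Appendix C.

The main term in (7) has order $Nr^2$. The law therefore holds on discs that contain only $N^{2\varepsilon}$ eigenvalues, which is the scale reached in [4] for Haar matrices. The term $\sqrt N r^2$ is the sampling fluctuation of the $|\lambda_k|$.

## V. Applications and a Counterexample

The two corollaries are proved in Appendix D. Convergence means weak convergence in probability of the empirical eigenvalue distribution.

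**Corollary 1.** *Let $\mu$ be diffuse, and let $U$ be a deterministic unitary matrix with $\sum_{i,j}|U_{ij}|^4=o(N)$.*

1. *Let $\mu$ be invariant under $\lambda\mapsto-\lambda$, and let $U$ be symmetric or irreducible. Then $U\Lambda$ converges to $\rho_\mu$. This covers every sequence of complex Hadamard matrices.*
2. *Let $U$ be real, and let $\tilde\Lambda$ be an independent diagonal matrix with i.i.d. entries of any compactly supported law $\tilde\mu$. Then $\Lambda+U\tilde\Lambda U^{\mathsf T}$ converges to the Brown measure of the sum of two $*$-free normal elements with laws $\mu$ and $\tilde\mu$.*

The method also removes the additional assumptions in the deformed single ring theorem of [5].

**Corollary 2.** *Let $U_1,U_2$ be independent Haar unitaries. Let $\Sigma\ge0$ and $B$ be deterministic with bounded norms, each converging in $*$-distribution, and let the limit $\sigma$ of $\Sigma$ be nonzero. Then $U_1\Sigma U_2+B$ converges to the Brown measure of $\mathsf u_1\sigma\mathsf u_2+\mathsf b$, where the $\mathsf u_i$ are Haar unitaries and the four elements are $*$-free.*

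The hypothesis "symmetric or irreducible" cannot be dropped from Theorem 1. Let $N=k^2$, and let $U$ be the tensor product of the cyclic shift on $k$ points with the $k\times k$ Fourier matrix. Let $\Gamma$ be diagonal with independent uniform entries in $\{\pm1,\pm i\}$. By Appendix D, $\Gamma U\Gamma$ is asymptotically free of $\{\Lambda,Z\}$ with a Haar unitary limit $\mathsf u$. Deleting its corner block is a change of rank $o(N)$, so the resulting matrix $J$ has the same property. But $J$ is strictly block triangular.

Now let $\mu$ be uniform on $|\lambda|=1/2$. Then $J\Lambda$ is nilpotent, whereas $\rho_\mu=\mu$. All eigenvalues of $\Lambda+J$ have modulus $1/2$, whereas $\phi(\log|\mathsf d+\mathsf u|)=0$. So both conclusions of Theorem 1 fail.

## VI. Summary and Outlook

For symmetric or irreducible $J$ and a diffuse independent diagonal, the freeness hypothesis of [1] determines the complex eigenvalues of both matrices in (1). For Hadamard matrices and the laws in Theorem 2, the single ring law holds in the bulk on the optimal scale.

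Laws with atoms, including pure random signs, are not covered. For them one would have to control the distances $|\lambda_k-w_k|$ in (4) by other means. We also assume that $\Lambda$ is independent of $J$, which is not the case at an EP fixed point. The local law at the edge of the ring remains open for these models.

## References

[1] B. Çakmak and M. Opper, "Expectation propagation for approximate inference: Free probability framework," arXiv:1801.05411.

[2] A. Guionnet, M. Krishnapur and O. Zeitouni, "The single ring theorem," *Ann. of Math.* 174, 2011.

[3] M. Rudelson and R. Vershynin, "Invertibility of random matrices: unitary and orthogonal perturbations," *J. Amer. Math. Soc.* 27, 2014.

[4] Z. Bao, L. Erdős and K. Schnelli, "Local single ring theorem on optimal scale," *Ann. Probab.* 47, 2019.

[5] C.-W. Ho and P. Zhong, "Deformed single ring theorems," arXiv:2210.11147.

[6] A. Tulino, G. Caire, S. Shamai and S. Verdú, "Capacity of channels with frequency-selective and time-selective fading," *IEEE Trans. Inf. Theory* 56, 2010.

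[7] G. Anderson and B. Farrell, "Asymptotically liberating sequences of random unitary matrices," *Adv. Math.* 255, 2014.

[8] D. Kunisky, "Generic MANOVA limit theorems for products of projections," arXiv:2301.09543.

[9] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[10] "Delocalization and bulk universality for finite-volume Anderson models at weak disorder," arXiv:2612.36895.

[11] P. Śniady, "Random regularization of Brown spectral measure," *J. Funct. Anal.* 193, 2002.

[12] L. Gurvits, "Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials," *Electron. J. Combin.* 15, 2008.

[13] A. Nikolov and M. Singh, "Maximizing determinants under partition constraints," *STOC*, 2016.

[14] J. Ebrahimi, D. Straszak and N. Vishnoi, "Subdeterminant maximization via nonconvex relaxations and anti-concentration," *FOCS*, 2017.

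[15] N. Hatano and D. Nelson, "Localization transitions in non-Hermitian quantum mechanics," *Phys. Rev. Lett.* 77, 1996.

[16] H.-Y. Wang, F. Song and Z. Wang, "Amoeba formulation of non-Bloch band theory in arbitrary dimensions," *Phys. Rev. X* 14, 2024.

[17] P. Soven, "Coherent-potential model of substitutional disordered alloys," *Phys. Rev.* 156, 1967.

[18] J. Mingo and R. Speicher, *Free Probability and Random Matrices*. Springer, 2017.

[19] U. Haagerup and F. Larsen, "Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras," *J. Funct. Anal.* 176, 2000.

[20] D. Wagner, "Multivariate stable polynomials: theory and applications," *Bull. Amer. Math. Soc.* 48, 2011.

[21] D. Voiculescu, "The coalgebra of the free difference quotient and free probability," *Int. Math. Res. Not.*, 2000.

[22] A. Kulesza and B. Taskar, "Determinantal point processes for machine learning," *Found. Trends Mach. Learn.* 5, 2012.

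[23] D. Freedman, "On tail probabilities for martingales," *Ann. Probab.* 3, 1975.

[24] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.* 12, 2012.

[25] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, "Moment inequalities for functions of independent random variables," *Ann. Probab.* 33, 2005.

[26] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

## Appendix A. Proof of Theorem 1: Preliminaries

### A. Frames

We group the columns of an $N\times2N$ matrix $V$ into $N\times2$ blocks $V_k$, and write $V_S$ for the blocks with $k\in S$. Block $k$ of $[A,B]$ consists of the $k$th columns of $A$ and $B$. We use two conditions.

- **(R1)** There is $c_1>0$ with $s_{|S|}(V_S)\ge c_1$ for all nonempty $S$.
- **(R2)** For every $\delta>0$ there is $c>0$ with $s_{|S|+\lceil cN\rceil}(V_S)\ge c$ whenever $\delta N\le|S|\le(1-\delta)N$.

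For random $V$ they are required with probability tending to one. Both survive multiplication of $V$ on the left, or of each block on the right, by uniformly bounded matrices with uniformly bounded inverses.

We call $V$ a *frame* if $VV^\dagger=I$. For a frame put
$$K(x)\triangleq\sum_ke^{x_k}V_kV_k^\dagger,\qquad F_V(x)\triangleq\log\det K(x)-\sum_kx_k .$$
The function $F_V$ is convex by Cauchy–Binet. It is unchanged when a constant is added to all $x_k$. Also $F_V(0)=0$ and $\partial_kF_V(0)=\|V_k\|_2^2-1$.

If $x_1\ge\dots\ge x_N$, then
$$K(x)\ge e^{x_j}V_{[j]}V_{[j]}^\dagger,\qquad[j]=\{1,\dots,j\}. \tag{8}$$
Under (R1), the $j$th eigenvalue of $K(x)$ is thus at least $c_1^2e^{x_j}$, and
$$\inf F_V\ge2N\log c_1. \tag{9}$$

Complete the rows of $V$ to a unitary matrix by a frame $V^\perp$. Jacobi's complementary minor identity gives $F_V(x)=F_{V^\perp}(-x)$. For $0<|S|<N$,
$$s_{|S|}(V_S^\perp)^2=1-s_{|S|+1}(V_S)^2=s_{N-|S|}(V_{S^c})^2. \tag{10}$$
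So $V^\perp$ satisfies (R1) with the same constant as $V$.

Finally, let $Q=V_SV_S^\dagger$, with decreasing eigenvalues $b_j\in[0,1]$. Bound $b_j(1-b_j)$ by $1-b_j$ for $j<i$ and by $b_j$ for $j\ge i$. This gives
$$\operatorname{tr}(Q-Q^2)\le i-1-\operatorname{tr}Q+2N\,s_i(V_S)^2. \tag{11}$$

**Lemma 1.** *Let the frame $V$ satisfy (R1) and (R2), and let $0<\delta<1/8$. For large $N$,*
$$\inf F_V\ge-4\lceil2\delta N\rceil\log(1/c_1)-C_\delta\|\nabla F_V(0)\|_1 .$$

*Proof.* It suffices to consider $x$ with $F_V(x)\le0$, ordered decreasingly. Take $c\le\delta/2$ in (R2), and put $h=\lceil cN\rceil$ and $m=\lceil2\delta N\rceil$. By (8), for $\delta N\le j\le(1-\delta)N$ the $(j+h)$th eigenvalue of $K(x)$ is at least $c^2e^{x_j}$. Using (R1) for the other eigenvalues,
$$0\ge F_V(x)\ge\sum_{\delta N\le j\le(1-\delta)N}(x_j-x_{j+h})-C_\delta N\ge h(x_m-x_{N-m})-C_\delta N .$$
Hence $x_m-x_{N-m}\le C_\delta$.

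Let $x'_k=\min(x_k,x_m)$ and $E=K(x)-K(x')\ge0$. Since $K(x')\le e^{x_m}I$, the argument of (8) applied to $E$ gives
$$\frac{\det K(x)}{\det K(x')}\ge\det(I+e^{-x_m}E)\ge\prod_{j\le m}\big(1+c_1^2(e^{x_j-x_m}-1)\big)\ge c_1^{2m}\prod_{j\le m}e^{x_j-x_m}.$$
Thus $F_V(x)\ge F_V(x')-2m\log(1/c_1)$.

The same argument for $V^\perp$ and $-x'$ replaces $x'$ by $x''_k=\max(x'_k,x_{N-m})$ at the same cost. The entries of $x''$ lie in an interval of length $C_\delta$. Convexity and shift invariance now give $F_V(x'')\ge-C_\delta\|\nabla F_V(0)\|_1$. ∎

### B. An $L^2$ Local Law

Fix $\eta>0$. For $M=A\Lambda+B$ put
$$G=\eta^2AA^\dagger+MM^\dagger,\qquad V=G^{-1/2}[\eta A,M]. \tag{12}$$
If $AA^\dagger+BB^\dagger\ge cI$, then $G\ge c_\eta I$, because $B=M-A\Lambda$. In that case $V$ is a frame and $\Psi_\eta(x)=\Psi_\eta(0)+F_V(x)$.

**Lemma 2.** *Let $AA^\dagger+BB^\dagger\ge cI$ with probability tending to one.*

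1. *If $AB^{\mathsf T}$ is symmetric, then $\nabla F_V(0)=0$ on this event.*
2. *If $\{A,B\}$ is asymptotically free of $\{\Lambda,Z\}$, then $N^{-1}\|\nabla F_V(0)\|_1\to0$ in probability.*

*Proof.* 1) We have $AM^{\mathsf T}=MA^{\mathsf T}$, so we may take $V^\perp=\bar G^{-1/2}[\bar M,-\eta\bar A]$. Then $\|V_k\|_2=\|V^\perp_k\|_2$, and the squares of these two norms sum to $2$.

2) The gradient is the diagonal of $Y=\eta^2A^\dagger G^{-1}A+M^\dagger G^{-1}M-I$. Let $\mathsf y$ be the same expression in $\mathsf a,\mathsf b,\mathsf d$. Let $\mathbb E_{\mathsf d}$ be the conditional expectation onto the algebra generated by $\mathsf d$.

First let $Y$ be any $*$-polynomial in $A,B,\Lambda$. As in [1], averaging $\operatorname{tr}(Y^\dagger ZYZ)$ over $Z$ gives
$$\frac1N\,\mathbb E\sum_k|Y_{kk}|^2\to\phi(\mathsf y^*\mathsf{sys})=\phi(|\mathbb E_{\mathsf d}\mathsf y|^2). \tag{13}$$
To see the equality, write $\mathsf y-\mathbb E_{\mathsf d}\mathsf y$ as a sum of words $f_0c_1f_1\cdots c_lf_l$ with $l\ge1$. Here the $c_i$ are centered polynomials in $\mathsf a,\mathsf b$, the $f_i$ are functions of $\mathsf d$, and $f_1,\dots,f_{l-1}$ are centered. Every $f(\mathsf d)\mathsf s$ is centered, so by freeness two such words contribute zero. Cross terms with $\mathbb E_{\mathsf d}\mathsf y$ vanish because $\mathsf s$ commutes with $\mathsf d$ and $\mathsf s^2=1$.

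Since $G^{-1}$ is uniformly approximated by polynomials in $G$, it remains to prove $\mathbb E_{\mathsf d}\mathsf y=0$ for our $\mathsf y$. Put
$$v=[\mathsf a,\mathsf b],\qquad\Pi=1-v^*(vv^*)^{-1}v,\qquad L=\begin{pmatrix}\eta&\mathsf d\\0&1\end{pmatrix},\qquad H=LL^* .$$
With $\operatorname{tr}_2$ denoting the sum of the two diagonal entries, we have in norm
$$\mathsf y+1=\operatorname{tr}_2\big(L^*v^*(vHv^*)^{-1}vL\big)=\lim_{t\to\infty}\operatorname{tr}_2\big(L^*(H+t\Pi)^{-1}L\big).$$

The self-adjoint elements $H$ and $t\Pi$ are free over $M_2(\mathbb C)$. The subordination theorem [21] states that for $\epsilon>0$ there is a constant matrix $\Xi\in M_2(\mathbb C)$ with $\mathbb E_{\mathsf d}(H+t\Pi-i\epsilon)^{-1}=(H+\Xi)^{-1}$. As $\epsilon\downarrow0$, the left side converges in norm to a positive invertible element. Hence $\mathbb E_{\mathsf d}(H+t\Pi)^{-1}=(H+\Xi_t)^{-1}>0$ for a constant Hermitian $\Xi_t$.

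For $2\times2$ matrices,
$$\operatorname{tr}_2\big(H(H+\Xi_t)^{-1}\big)-1=\frac{\det H-\det\Xi_t}{\det(H+\Xi_t)} .$$
Since $\det H=\eta^2$, this function of $\mathsf d$ has constant sign. Its limit $\mathbb E_{\mathsf d}\mathsf y$ is therefore nonnegative or nonpositive. But $\phi(\mathsf y)=0$ by cyclicity, so $\mathbb E_{\mathsf d}\mathsf y=0$. ∎

## Appendix B. Proof of Theorem 1

**Proposition 2.** *Let $\mu$ be diffuse. Let $\{A,B\}$ be independent of $\Lambda$ and asymptotically free of $\{\Lambda,Z\}$. For almost every $z$, suppose that $[A,B-z]$ satisfies (R1), and that either it satisfies (R2) or $A(B-z)^{\mathsf T}$ is symmetric. Then the eigenvalue distribution of $A\Lambda+B$ converges weakly in probability to the Brown measure of $\mathsf{ad}+\mathsf b$.*

*Proof.* Fix such a $z$ and use (3) and (12) with $B-z$ in place of $B$. Put $\mathsf m=\mathsf{ad}+\mathsf b-z$. Condition (R1) with $S=[N]$ gives the lower bound needed in Lemma 2. The frame $V$ inherits (R1), and also (R2) when it is assumed.

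In the symmetric case, $\inf F_V=0$ by convexity. Otherwise Lemmas 1 and 2 give $N^{-1}\inf F_V\to0$ in probability, on letting $N\to\infty$ and then $\delta\to0$. In both cases
$$N^{-1}\Psi^*_\eta\to\psi_\eta\triangleq\phi\big(\log(\eta^2\mathsf{aa}^*+\mathsf{mm}^*)\big)\quad\text{in probability.}$$
By monotonicity of the logarithm, $\psi_\eta\downarrow\phi(\log\mathsf{mm}^*)$ as $\eta\downarrow0$.

Apply Proposition 1 conditionally on $A,B$, noting that $\Psi^*_\eta$ is finite by (9). With $\epsilon_\eta=(\eta+\omega(\eta))^{1/2}$, Markov's inequality gives
$$\limsup_N\ \mathbb P\big(\big|N^{-1}\log|\det M|^2-\psi_\eta\big|>2\epsilon_\eta\big)\le\epsilon_\eta .$$
Hence $\psi_\eta$ is Cauchy as $\eta\downarrow0$, and $N^{-1}\log|\det M|\to\phi(\log|\mathsf m|)$ in probability.

The spectra lie in a fixed disc, so these logarithmic potentials are deterministically bounded in $L^2_{\rm loc}(dz)$. Their convergence for almost every $z$ therefore implies convergence in $L^1_{\rm loc}$, in probability. Taking Laplacians proves the claim. ∎

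To prove Theorem 1, take $(A,B)=(I,J)$ or $(J,0)$, and $z\ne0$. One half of $[A,B-z]$ is a nonzero multiple of $I$, which gives (R1). If $J$ is symmetric, so is $A(B-z)^{\mathsf T}$.

Now let $J$ be irreducible. Bounded column operations with bounded inverses turn $[A,B-z]_S$ into a block diagonal matrix with blocks $I_{|S|}$ and $J_{S^c,S}$. By (5) and $\|J\|\le C$, the second block has at least $c'N$ singular values exceeding $c'$. This gives (R2). ∎

## Appendix C. Proof of Theorem 2

Fix $z\in\mathcal D$ and a small $\varepsilon>0$. Let $p$ solve (2) and put $q=1-p$. Constants are uniform in $z$ and $U$. "With high probability" (w.h.p.) means with probability at least $1-N^{-D}$ for every fixed $D$ and large $N$. For $2\times2$ blocks, $|\cdot|$ is the Hilbert–Schmidt norm.

### A. Exposing One Entry

Column $k$ of $U\Lambda-z$ equals $V_k\ell_k$, where
$$V=[\sqrt p\,U,\sqrt q\,I],\qquad\ell_k=(\lambda_k/\sqrt p,\,-z/\sqrt q)^{\mathsf T}.$$
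Let $\Pi_k$ be the projection of $\mathbb C^2$ onto $\ell_k^\perp$. For a frame $V$ indexed by a set $O$ of $n$ sites, put $P=V^\dagger V$ and $\mathsf D(P)=|\det[V_k\ell_k]_{k\in O}|^2$.

Consider the determinantal process with kernel $P$, in the orthonormal bases given by the directions $\ell_k,\ell_k^\perp$. It selects exactly the directions $\ell_k$ with probability $\mathsf D(P)/\prod_k\|\ell_k\|^2$. We use the standard conditioning formulas [22]. At site $k$ the process selects $\ell_k$ and not $\ell_k^\perp$ with probability $|\det(\Pi_k-P_{kk})|$. Given this event, if it has positive probability, the process on $O\setminus\{k\}$ has kernel
$$P'_{xy}=P_{xy}+P_{xk}(\Pi_k-P_{kk})^{-1}P_{ky}.$$
This Hermitian kernel produces exactly $n-1$ points, so it is a projection of rank $n-1$.

Put $P_0=\operatorname{diag}(p,q)$ and $T_{xy}=(P_{xy}-\delta_{xy}P_0)/\sqrt{pq}$. Direct computation gives $\|\ell_k\|^2|\det(\Pi_k-P_0)|=\kappa_z(\lambda_k)$ and
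$$\xi\triangleq\sqrt{pq}\,(\Pi_k-P_0)^{-1}=\frac1{\kappa_z(\lambda_k)}\begin{pmatrix}\sqrt{pq}\,(|z|^2-|\lambda_k|^2)&\lambda_k\bar z\\ \bar\lambda_kz&\sqrt{pq}\,(|\lambda_k|^2-|z|^2)\end{pmatrix}.$$
The conditioning formulas become
$$T'_{xy}=T_{xy}+T_{xk}\tau T_{ky},\qquad\tau\triangleq(\xi^{-1}-T_{kk})^{-1}, \tag{14}$$
$$\mathsf D(P)=\kappa_z(\lambda_k)\,|\det(I-\xi T_{kk})|\,\mathsf D(P'). \tag{15}$$

By (2) and rotation invariance, $\mathbb E\xi=0$. Equation (2) also gives $\mathbb E[|\lambda_k|^2/\kappa_z]=\mathbb E[|z|^2/\kappa_z]=1$. Since $\xi^2=\kappa_z^{-1}(q|\lambda_k|^2+p|z|^2)I$, we get $\mathbb E\xi^2=I$.

The three Pauli coordinates of $\xi$ are uncorrelated. Their variances $v_i$ sum to one and are bounded below, since $|\lambda_k|$ is not constant. The map $\mathcal E(X)=\mathbb E[\xi X\xi]$ fixes $I$ and multiplies the $i$th Pauli matrix by $2v_i-1$. Its norm on traceless matrices is therefore at most $1-c$.

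Since $P$ is a projection of rank $n$,
$$\|T\|\le C,\qquad\operatorname{tr}T=0,\qquad\sum_yT_{xy}T_{yx}=I+O(|T_{xx}|). \tag{16}$$

### B. The Kernel Stays Flat

We expose the sites in a uniformly random order, independent of $\Lambda$, until $n_*=\lceil N^\varepsilon\rceil$ sites remain. Given the past, the next site $k$ is uniform in $O$ and $\lambda_k$ has law $\mu$. When $T_{kk}$ is small, $\tau=\xi+O(|T_{kk}|)$, so the mean of $\tau$ given $k$ is $O(|T_{kk}|)$.

On the Hilbert space of fields $X=(X_x)_{x\in O}$ of $2\times2$ matrices, define the self-adjoint operator
$$(\mathcal QX)_x=\sum_yT_{xy}X_yT_{yx}.$$
It has norm at most $\|T\|^2$. Let $\mathcal J$ be the orthogonal projection onto the constant field $I$, and let $\mathcal E$ act site by site.

Initially each $\sqrt N\,T_{xy}$ is unitary. Hence $\mathcal Q=\mathcal J+\mathcal R$, where the blocks of $\mathcal R$ annihilate $I$, have traceless range, and have norm $1/N$. At each step we replace $\mathcal R$ by the restriction of $\mathcal R+\mathcal{RER}/n$ to the remaining sites. Its largest block norm $\varrho$ satisfies $\varrho'\le\varrho+(1-c)\varrho^2$, so $1/\varrho'\ge1/\varrho-(1-c)$. Thus $\varrho\le1/(cN)$ and $\|\mathcal R\|\le Cn/N$ at all times.

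Put $K=N^{\varepsilon/100}$, $\vartheta_n=K^2n^{-1/2}$, $d=(T_{xx})_{x\in O}$ and $\mathcal Z=\mathcal Q-\mathcal J-\mathcal R$.

**Lemma 3.** *W.h.p., for all $n_*\le n\le N$ and all $x,y\in O$,*
$$\text{(a) }|T_{xy}|\le\vartheta_n,\qquad\text{(b) }I_x\triangleq\sum_y|T_{xy}|^4\le\frac Kn,\qquad\text{(c) }\|d\|\le K,\qquad\text{(d) }\|\mathcal Z\|\le\frac1K .$$

*Proof.* The bounds hold for $n=N$. We stop the process when one of them first fails, so all four may be used to estimate each increment. In particular, (14) is well defined. We show that w.h.p. the stopped process satisfies strictly better bounds.

In each step we apply (14) on all of $O\times O$ and then delete site $k$. A quantity indexed by $x$ is frozen after $x$ is exposed. Means and variances are conditional on the past, and $\vartheta=\vartheta_n$.

We use two martingale bounds, with a union bound over $n,x,y$.

- A martingale with increments at most $b$ and total conditional variance at most $v$ is $O(K^{1/4}(\sqrt v+b))$ w.h.p. [23].
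- A self-adjoint matrix martingale of dimension $4N$ with increments of norm at most $b_l$ has norm $O(K^{1/4}(\sum b_l^2)^{1/2})$ w.h.p. [24].

*(a)* The increment $T_{xk}\tau T_{ky}$ is $O(\vartheta^2)$. By (b) its second moment is at most $CK/n^2$. By (b) and (c) its mean is at most
$$\frac Cn\sum_k|T_{xk}||d_k||T_{ky}|\le CK^{3/2}n^{-3/2}.$$
Summing over the steps gives $|T_{xy}|\le CK^{3/2}n^{-1/2}\ll\vartheta_n$.

*(b)* Put $W_{xy}=|T_{xy}|^2=\langle I,\mathcal Q_{xy}I\rangle$. By (d), $W=\frac2n\mathbf 1\mathbf 1^{\mathsf T}+O(1/K)$ in operator norm. Expanding the fourth powers, the increment of $I_x$ is at most
$$4\operatorname{Re}\operatorname{tr}\big(T_{xk}\tau(Tg)_k\big)+C\Big(W_{xk}\sum_yW_{ky}W_{xy}+W_{xk}^2I_k\Big),\qquad g_y\triangleq W_{xy}T_{yx}.$$
Here $\|g\|\le C\vartheta^2$. So the first term is $O(\vartheta^3)$, with mean $O(\vartheta^3/n)$ and second moment $O(\vartheta^6/n)$. The second term is $O(\vartheta^4)$, and its mean is at most
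$$\frac Cn\Big(\frac1n+\frac{I_x}K+\frac{K^2}{n^2}\Big)\le\frac C{n^2}.$$
Summing gives $I_x\le C/n+CK^{1/4}(\vartheta^3+\sqrt n\,\vartheta^4)\le C/n$.

*(c)* The increment of $\|d\|^2$ is at most $2\langle(\mathcal Qd)_k,\tau\rangle+CI_k$. The first term has modulus at most $C\|d\|\sqrt{I_k}\le CK^{3/2}n^{-1/2}$.

Since $\operatorname{tr}T=0$, we have $\mathcal Jd=0$, and so $\|\mathcal Qd\|\le(Cn/N+1/K)\|d\|$. The mean of the first term is therefore at most $C(1/N+1/(Kn))\|d\|^2$. These coefficients have a bounded sum over $n$. Gronwall's inequality gives $\|d\|^2\le CK^{7/4}\log N\ll K^2$.

*(d)* Write $\Delta=T'-T$, and regard $X$ as a block diagonal matrix. The increment of $\mathcal QX$ is the block diagonal of $\Delta XT+TX\Delta+\Delta X\Delta$.

We have $(\Delta XT)_{xx}=T_{xk}\tau(TXT)_{kx}$, and block row $k$ of $TXT$ has norm at most $C\vartheta\|X\|$. So the first two terms define operators of norm $O(\vartheta^2)$. Their means have norm $O(\vartheta/n)$, because $\|\mathbb E\Delta\|\le C\vartheta/n$.

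The third term has blocks $T_{xk}\tau(\mathcal QX)_k\tau T_{kx}$. It has norm $O(\vartheta^2)$ and mean $\mathcal{QEQ}/n+O(\vartheta/n)$.

By (16), $\|\mathcal{ZJ}\|\le C\vartheta$. Also $\mathcal{EJ}=\mathcal J$ and $\mathcal{RJ}=0$. Therefore
$$\mathcal{QEQ}=\mathcal J+\mathcal{RER}+O\Big(\vartheta+\frac nN\|\mathcal Z\|+K^{-2}\Big).$$
The restriction of $(1+1/n)\mathcal J$ differs from the new $\mathcal J$ by $O(n^{-2})$, and restriction does not increase norms. Extending the increments by zero and applying the matrix martingale bound, we get
$$\|\mathcal Z_n\|\le K^5n^{-1/2}+C\sum_{l>n}\Big(\frac{\|\mathcal Z_l\|}N+\frac{\vartheta_l+K^{-2}}l\Big).$$
Gronwall's inequality gives $\|\mathcal Z_n\|\le CK^{-2}\log N\ll1/K$. ∎

The variable $\log|\det(I-\xi T_{kk})|$ is $O(\vartheta_n)$ and has mean $O(\vartheta_n^2)$. Its sum over all steps is thus $O(K^5)$ w.h.p. Let $P$ be the kernel at $n=n_*$. Since $\log\kappa_z$ is bounded, (15) gives w.h.p.
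$$\log|\det(U\Lambda-z)|^2=\sum_{k=1}^N\log\kappa_z(\lambda_k)+\log\mathsf D(P)+O(n_*). \tag{17}$$

### C. The Remaining Sites

Write $P=V^\dagger V$ with a frame $V$, and let $n=n_*$. Hadamard's inequality gives $\log\mathsf D(P)\le Cn$.

For the lower bound, take $\emptyset\ne S\subsetneq O$, and put $m=\min(|S|,n-|S|)$ and $Q=V_SV_S^\dagger$. By (a) and $\operatorname{tr}T=0$, we have $\operatorname{tr}Q=|S|+O(\vartheta m)$. The row sums of $W$ are $2+O(\vartheta)$. Applying (d) to the smaller of $S$ and its complement gives
$$\operatorname{tr}(Q-Q^2)=pq\sum_{x\in S,\,y\notin S}W_{xy}\ge pq\,m\Big(2-C\vartheta-\frac{2m}n-\frac CK\Big)\ge cm .$$
Now (11) yields $s_{|S|}(V_S)^2\ge1/(2n)$. This bound is trivial for $S=O$. By (9), $\inf F_V\ge-n\log(2n)$.

The remaining $\lambda_k$ are independent of $P$. Apply Proposition 1 with $\eta=1$ to the $n\times n$ matrix with columns $m_k=V_k\ell_k$, so that $a_k=V_ke_1/\sqrt p$. Since $a_ka_k^\dagger+m_km_k^\dagger\ge cV_kV_k^\dagger$, we have $\Psi_1^*\ge-Cn\log n$.

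The assumptions on $\mu$ give $\mathbb P(|\lambda_k-w_k|\le t)\le Ct$. Hence w.h.p. all these distances exceed $e^{-\log^2N}$. Then (4) gives $\log\mathsf D(P)\ge-Cn\log^2N$. As $\varepsilon$ is arbitrary, (17) proves (6).

### D. Proof of (7)

We have
$$\sum_jf_r(\zeta_j)=\frac1{4\pi}\int\nabla^2f_r(z)\,\log|\det(U\Lambda-z)|^2\,d^2z,$$
with $\|\nabla^2f_r\|_{L^1}\le C$ and $\|\nabla^2f_r\|_\infty\le CN$.

By Fubini's theorem and Markov's inequality, the set of $z\in\mathcal D$ where (6) fails has area at most $N^{-10}$ w.h.p. The difference in (6) has $L^2(\mathcal D)$ norm at most $CN$, so this set contributes $o(1)$. Integrating by parts, we obtain w.h.p.
$$\sum_jf_r(\zeta_j)=\sum_{k=1}^N\frac1{4\pi}\int f_r(z)\,\nabla_z^2\log\kappa_z(\lambda_k)\,d^2z+O(N^\varepsilon).$$

The summands are i.i.d. and $O(r^2)$. Equation (2) says that $\mathbb E\log\kappa_z$ is stationary in $p$. Hence $|z|\,\partial_{|z|}\mathbb E\log\kappa_z=2q$, and the common mean of the summands is $\int f_r\,d\rho_\mu$. Hoeffding's inequality completes the proof. ∎

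## Appendix D. Proofs of the Corollaries

### A. Proof of Corollary 1

**Lemma 4.** *Let $U$ be a deterministic unitary with $\sum|U_{ij}|^4=o(N)$. Let $D_1,\dots,D_m$ be diagonal with bounded centered entries, and let the entries at different sites be independent. For $U_l\in\{U,U^\dagger\}$, the word $W=U_0D_1U_1\cdots D_mU_m$ satisfies $\mathbb E\sum|W_{ij}|^4=o(N)$.*

*Proof.* We use induction on $m$. Let $W^{(k)}$ be $W$ with site $k$ resampled. Expanding in the changed entries gives
$$W^{(k)}-W=\sum_{s\le t}c_{st}^{(k)}\,W_{<s}\,e_ke_k^{\mathsf T}\,W_{>t},\qquad|c^{(k)}_{st}|\le C, \tag{18}$$
where $W_{<s}$ is the subword before $D_s$ and $W_{>t}$ is the subword after $D_t$.

The fourth-moment Efron–Stein inequality [25] states that $\mathbb E|f-\mathbb Ef|^4\le C\,\mathbb E(\sum_k|f-f^{(k)}|^2)^2$. The matrix $(|(W_{>t})_{kj}|^2)_{k,j}$ has bounded row and column sums, hence bounded norm. Therefore
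$$\mathbb E\sum_{i,j}|W_{ij}-\mathbb EW_{ij}|^4\le C\sum_s\mathbb E\sum_{i,k}|(W_{<s})_{ik}|^4=o(N).$$

For the mean, write $W=U_0D_1Y$. Since $D_1$ is centered,
$$\mathbb E(D_1Y)_{kj}=\mathbb E\big[(D_1)_{kk}(Y-Y^{(k)})_{kj}\big].$$
Applying (18) to $Y$ gives $\|\mathbb EW\|_2^2\le C\sum_s\sum_k\mathbb E|(Y_{<s})_{kk}|^2$. This is $o(N)$ by induction and Cauchy–Schwarz. The entries of $\mathbb EW$ are bounded, so the lemma follows. ∎

In particular, $N^{-1}\operatorname{tr}(WD)\to0$ in probability for every bounded diagonal $D$, even one that depends on $W$.

For part 1, let $J=\Gamma U\Gamma$ with $\Gamma$ as in Section V. Then $J\Lambda$ is similar to $U\Lambda\Gamma^2$, which has the law of $U\Lambda$. Also, $J$ is symmetric or irreducible when $U$ is.

Consider a product in which nonzero integer powers of $J$ alternate with centered functions of $(\Lambda,Z)$. Each diagonal factor between two copies of $U^{\pm1}$ is either such a centered function or contains the independent centered factor $\Gamma^{\pm2}$. By Lemma 4, the normalized trace of the product tends to zero. So $J$ is asymptotically free of $\{\Lambda,Z\}$ with a Haar unitary limit, and Theorem 1 applies. For a Hadamard matrix, $\sum|U_{ij}|^4=1$ and the sum in (5) equals $|S|(N-|S|)/N$.

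For part 2, $J=U\tilde\Lambda U^{\mathsf T}$ is symmetric. Its centered $*$-polynomials have the form $Uf(\tilde\Lambda)U^{\mathsf T}$ with $\int f\,d\tilde\mu=0$. Lemma 4 gives asymptotic freeness, and Theorem 1 applies. ∎

### B. Proof of Corollary 2

Let $A=U_1\Sigma U_2$. Let $W$ be another independent Haar unitary, and let $\mu$ be uniform on the unit circle. By Haar invariance, $A+B$ has the law of $AW\Lambda W^\dagger+B$. This matrix is unitarily similar to $A'\Lambda+B'$, where $A'=W^\dagger AW$ and $B'=W^\dagger BW$.

Voiculescu's asymptotic freeness theorem [18] shows that $\{A',B'\}$ is asymptotically free of $\{\Lambda,Z\}$, and it identifies the limit of $A'\Lambda+B'$. By Proposition 2 it remains to check (R1) and (R2). We exclude the countably many $z$ for which $\mathsf b-z$ has a kernel, and write $B_z=B-z$.

We use two standard concentration bounds for Haar matrices [26].

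- If $\|Y\|\le C$ and $\|Y\|_2^2\ge cN$, then for a fixed unit vector $v$ we have $\|YWv\|\ge c'$ with probability at least $1-e^{-c'N}$. By a net argument, for small $\delta_0$ a bound of this form holds simultaneously on a fixed subspace of dimension at most $\delta_0N$. It also holds simultaneously for all vectors with at most $\delta_0N$ nonzero entries.
- A function of $W$ that is $C\sqrt N$-Lipschitz for $\|\cdot\|_2$ deviates from its mean by more than $\epsilon N$ with probability at most $2e^{-c\epsilon^2N^2}$.

For small $\epsilon$, the spectral subspace of $B_zB_z^\dagger$ below $\epsilon$ has dimension at most $\delta_0N$. By the first bound, $A^\dagger$ is bounded below on this subspace. Hence $G=AA^\dagger+B_zB_z^\dagger\ge cI$ with probability tending to one. It therefore suffices to consider the frame $V=G^{-1/2}[AW,B_zW]$.

Put $Y=A^\dagger G^{-1}B_z$. Its limit has trace zero, by the symmetry $A\mapsto-A$. The limit is nonzero, since $\sigma\ne0$ and $\mathsf b-z$ has no kernel. For $Q=V_SV_S^\dagger$, averaging over $W$ gives $\mathbb E\operatorname{tr}Q=|S|$ and
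$$\mathbb E\operatorname{tr}(Q-Q^2)\ge\mathbb E\|(W^\dagger YW)_{S,S^c}\|_2^2=\frac{|S|(N-|S|)}{N^2-1}\Big(\|Y\|_2^2-\frac{|\operatorname{tr}Y|^2}N\Big).$$
The right side is at least $c_\delta N$ for $\delta N\le|S|\le(1-\delta)N$. The second concentration bound allows a union over all $2^N$ sets $S$. Then (11) gives (R2).

One of $G^{-1/2}A$ and $G^{-1/2}B_z$ has squared Hilbert–Schmidt norm at least $N/2$. The first concentration bound thus gives (R1) for $|S|\le\delta_0N$. We may choose $V^\perp=[Y_1W,Y_2W]$ with $Y_1,Y_2$ independent of $W$. The same argument and (10) then give (R1) for $|S|\ge(1-\delta_0)N$. For the remaining sets, (R1) follows from (R2). ∎
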